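# Counting Triangles and Other Small Subgraphs in Large Graphs without Randomness

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The fast methods for estimating the number of triangles in a sparse graph, such as trace estimation and wedge sampling, are randomized. We show that much of what they guarantee can be achieved deterministically, given random access to the graph. For a simple graph with $n$ vertices and $m$ edges, our algorithm runs in $O(\epsilon^{-2}m\log n)$ time and counts triangles up to an additive error of $\epsilon\min\{\lambda_1m,\sum_v d_v^2\}$. Here $\lambda_1$ is the largest adjacency eigenvalue and $d_v$ is the degree of $v$. In particular, it computes the transitivity ratio to within $\pm\epsilon$.

A second variant estimates the triangle count of every vertex, with error $\epsilon$ times the product of its degree and the largest degree in its closed neighborhood. A third variant handles all small patterns. For every fixed $h$, it approximates the distribution of connected $h$-vertex induced subgraphs to total variation distance $\epsilon$ in $\epsilon^{-O(h^2)}m\log n$ time. To our knowledge, near-linear deterministic bounds of this kind were known only for dense graphs.

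We also prove that the sharper eigenvalue guarantee of randomized trace estimation is out of reach for deterministic algorithms limited to polylogarithmically many bounded-precision matrix-vector products, or to polylogarithmically many passes with near-linear memory.

**Keywords:** Graphs, Triangles, Derandomization, Discrepancy

## 1. INTRODUCTION

The counts of triangles and other small patterns are basic statistics of a network. The known exact algorithms take superlinear time, so on large graphs these counts are estimated by random sampling. Avron's TraceTriangle [2] applies a Monte-Carlo trace estimator to $A^3$, where $A$ is the adjacency matrix. It reaches relative error $\epsilon$ with probability $1-\delta$ in $O(\epsilon^{-2}\rho(G)^2m\log(1/\delta))$ time, where
$$\rho(G)=\frac{\sum_i|\lambda_i|^3}{6\triangle(G)}.$$
Avron also studies how much randomness the method needs, and gives a variant that spends $n$ bits once and $O(\log n)$ bits per sample.

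We ask whether any random bits are needed. The obstacle is that checking a sample appears to be as expensive as counting exactly. We get around it by certifying the sample in small batches. The batches are chosen so that their Gram matrices are sparse, and these matrices bound the sampling error.

The resulting algorithm, ThinTriangle, has three variants. They estimate the number of triangles (Theorem 1), the number of triangles at every vertex (Theorem 2), and the count of any fixed connected pattern (Theorem 3). Each runs in near-linear time on every graph, and its error bound always holds.

The errors are additive. Theorem 1 gives relative error in near-linear time when the transitivity ratio is at least $1/\mathrm{polylog}(n)$, and also when $\triangle(G)\ge m^{3/2}/\mathrm{polylog}(n)$. The second class is the one covered by the explicit bound on $\rho(G)$ in [2, Proposition 1]. We do not cover all graphs with small $\rho(G)$. Theorem 4 shows that no deterministic algorithm with the resources of TraceTriangle can do so.

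**Table 1: Notation.**

| Symbol | Meaning |
|---|---|
| $G=(V,E)$ | Simple undirected graph, $n$ vertices, $m$ edges |
| $A$; $\lambda_1\ge\dots\ge\lambda_n$ | Adjacency matrix and its eigenvalues |
| $N(v)$, $d_v$ | Neighborhood and degree of $v$ |
| $\Sigma_j$ | $\sum_v d_v^j$ |
| $\triangle(G)$, $t_v$ | Number of triangles in $G$, and through $v$ |
| $e(S)$ | Number of edges inside $S$ |
| $\ell$ | $\lceil\log_2n\rceil+1$ |

In Sections 3–5 the graph has no isolated vertices and is given by adjacency lists in a word RAM with $O(\log n)$-bit words. We take $\epsilon\in(0,1)$ to be a power of two with $\epsilon\ge n^{-O(1)}$, since for smaller $\epsilon$ brute force is fast enough. An unmarked norm is Euclidean, applied entrywise to matrices and tensors.

## 2. RELATED WORK

### 2.1 Triangle counting algorithms

Triangles can be counted exactly in $O(m\alpha)$ time, where $\alpha$ is the arboricity [6], or in $O(m^{2\omega/(\omega+1)})$ time by fast matrix multiplication [1]. The latter bound is $m^{4/3}$ even if $\omega=2$.

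With randomness, wedge sampling estimates the transitivity ratio [18], and relative error is possible in sublinear time when triangles are plentiful [9]. Local counts are treated in [3], and sampling of connected subgraphs in [5]. Avron's estimator has been improved by deflation [17] and adapted to incomplete matrix-vector products [11]. All these estimators are randomized.

### 2.2 Deterministic estimates

Deterministic approximate counting in dense graphs goes back to Duke, Lefmann and Rödl [8]. The closest result to ours is due to Fox, Lovász and Zhao [10]. They use weak regularity to count any fixed $h$-vertex pattern to within $\epsilon n^h$, in time $\epsilon^{-O_h(1)}n^2$. On sparse graphs this error exceeds the count of every connected pattern with at least two vertices. Theorem 3 replaces $n^h$ by $\Sigma_{h-1}$ and $n^2$ by $m\log n$.

For triangles there is another possible route. If $\mathcal L$ is the Laplacian, then $\operatorname{trace}(A\mathcal LA)=\Sigma_2-6\triangle(G)$, so a $(1\pm\epsilon)$ spectral sparsifier would give error $O(\epsilon\Sigma_2)$. However, the deterministic almost-linear-time sparsifiers that we know of have distortion $n^{o(1)}$ [7].

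### 2.3 Sampling by halving

Building a deterministic sample by repeatedly halving small batches is the merge-and-reduce method of computational geometry [15]. Greedy signs in a Hilbert space are used for kernel coresets in [12], and deterministic low-rank sketches appear in [13]. We borrow the first two ideas.

Applied directly, they use batches of bounded size, and the error is then measured against the whole graph. Our batches may be very large but have little overlap. This makes the error scale with the degrees while the running time stays near-linear.

## 3. ALGORITHM

Algorithm 1 is the first variant. Its main step is the subroutine Thin of Lemma 3, which selects at most a $2^{-\tau}$ fraction of a set.

> **Algorithm 1** ThinTriangle$(G,\epsilon)$
>
> 1. $\eta\leftarrow\epsilon/(144\sqrt\ell)$.
> 2. Repeatedly delete a vertex of minimum degree. Let $S_v$ be the set of neighbors of $v$ deleted after $v$.
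> 3. For each power of two $D$ such that $U_D=\{v:D/2<|S_v|\le D\}$ is nonempty:
>    - $p_D\leftarrow\sum_x|\{v\in U_D:x\in S_v\}|^2$.
>    - If $\eta^2D<2$, set $\tau\leftarrow0$ and $U'\leftarrow U_D$.
>    - Otherwise set $\tau\leftarrow\lfloor\log_2(\eta^2D)\rfloor$, $k\leftarrow1+\eta^2p_D/(|U_D|D)$ and $U'\leftarrow\mathrm{Thin}(U_D,k,\tau)$.
>    - $T_D\leftarrow2^\tau\sum_{v\in U'}e(S_v)$.
> 4. Return $\hat\triangle=\sum_DT_D$.

The following quantity takes the place of $\rho(G)$.

**DEFINITION 1.** *For a graph with at least one triangle, let* $\kappa(G)=\min\{\lambda_1m,\Sigma_2\}/\triangle(G)$.

**THEOREM 1.** *Algorithm 1 is deterministic and runs in $O(\epsilon^{-2}m\log n)$ time. Within the same time it can compute a number $\beta$ such that*
$$|\hat\triangle-\triangle(G)|\le\beta\le\epsilon\min\{\lambda_1m,\Sigma_2\}.$$

**COROLLARY 1.** *(a) Let $W=\sum_v\binom{d_v}2>0$. The transitivity ratio $3\triangle(G)/W$ can be computed to within $\pm\epsilon$ deterministically in $O(\epsilon^{-2}m\log n)$ time.*

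*(b) If $\triangle(G)>0$, it can be computed to relative error $\epsilon$ deterministically in $O(\epsilon^{-2}\kappa(G)^2m\log n)$ time, without prior knowledge of $\kappa(G)$.*

Since $\lambda_1\le\sqrt{2m}$, we have $\kappa(G)\le\sqrt2\,m^{3/2}/\triangle(G)$. So part (b) matches the running time that [2] obtains from its explicit bound on $\rho(G)$ at failure probability $1/n$.

We now construct Thin. Its building block is a standard observation.

**LEMMA 1.** *Given vectors $\phi_1,\dots,\phi_b$, choose signs in order so that $s_i\langle\phi_i,\sum_{j<i}s_j\phi_j\rangle\le0$. Then $\|\sum_is_i\phi_i\|^2\le\sum_i\|\phi_i\|^2$.*

PROOF. Step $i$ increases the squared norm by at most $\|\phi_i\|^2$. □

**DEFINITION 2.** *A* box system *of constant order $q$ is a finite set $U$ in which each $v\in U$ has a weight $w_v\in[0,1]$ and sets $S_v^j\subseteq X_j$ with $|S_v^j|\le D_j$, for $j=1,\dots,q$. Here $D_j\ge1$. Let $g_v^j$ be the indicator vector of $S_v^j$, and put*
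$$f_v=w_v\,g_v^1\otimes\dots\otimes g_v^q .$$
*For $B\subseteq U$, write $f(B)=\sum_{v\in B}f_v$, and likewise for other vectors. The* overlap *of $B$ is $P(B)=\sum_j\|g^j(B)\|^2$. We also put $\Pi=\prod_jD_j$ and $L=|U|\sum_jD_j$.*

The tensors $f_v$ are never formed. Our weights are rationals with a common denominator of $O(\log n)$ bits, so all sign decisions use exact arithmetic. Arrays indexed by the $X_j$ are allocated once, and the touched entries are cleared after each use.

**LEMMA 2.** *Let $B\subseteq U$, let $L_B=|B|\sum_jD_j$, and let $a\ge0$ be an integer. In $O((a+1)L_B)$ time we can partition $B$ into at most $2^a$ batches whose overlaps sum to at most $2^{-a}P(B)+L_B$.*

PROOF. Apply Lemma 1 to the concatenated vectors $g_v=(g_v^1,\dots,g_v^q)$, keeping the running sum in an array. This takes $O(L_B)$ time. The two sign classes satisfy
$$P(B^+)+P(B^-)=\tfrac12\|g(B)\|^2+\tfrac12\Big\|\sum_{v\in B}s_vg_v\Big\|^2\le\tfrac12P(B)+\tfrac12L_B.$$
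Repeat on every nonempty part, for $a$ rounds in total. □

**LEMMA 3 (Thin).** *Given a box system, a number $k\ge1$ and an integer $\tau\ge0$, put*
$$\mathcal E_\tau=8\sqrt{(q+1)|U|}\,\big(\sqrt k+2^{\tau/2}\big).$$
*In time $O(L\log(2k)+P(U)/k)$ we can deterministically find $U'\subseteq U$ with $|U'|\le2^{-\tau}|U|$ and*
$$\|2^\tau f(U')-f(U)\|\le\sqrt\Pi\,\mathcal E_\tau,\qquad\|2^\tau g^j(U')-g^j(U)\|\le\sqrt{D_j}\,\mathcal E_\tau\quad\text{for all }j.$$

PROOF. Let
$$\phi_v=\big(f_v/\sqrt\Pi,\ g_v^1/\sqrt{D_1},\dots,g_v^q/\sqrt{D_q}\big),$$
so that $\|\phi_v\|^2\le q+1$. Start with $U_0=U$. At level $t=0,\dots,\tau-1$, let $k_t$ be the least power of two that is at least $\max\{1,k/3^t\}$. Split $U_t$ into at most $k_t$ batches by Lemma 2, and apply Lemma 1 to the $\phi_v$ in each batch separately. Let $U_{t+1}$ be the smaller of the two sign classes of $U_t$. The output is $U'=U_\tau$.

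*Error.* We have $|U_t|\le2^{-t}|U|$ and
$$2\phi(U_{t+1})-\phi(U_t)=\pm\sum_{v\in U_t}s_v\phi_v.$$
Sum over the batches $B$ of level $t$. By Lemma 1, Cauchy–Schwarz and $k_t\le1+2k/3^t$,
$$2^t\sum_B\Big\|\sum_{v\in B}s_v\phi_v\Big\|\le2^t\sqrt{(q+1)k_t|U_t|}\le\sqrt{(q+1)|U|}\Big(2^{t/2}+\sqrt{2k}\,(2/3)^{t/2}\Big).$$
Summing the two geometric series gives
$$\sum_{t<\tau}2^t\sum_B\Big\|\sum_{v\in B}s_v\phi_v\Big\|\le\mathcal E_\tau.\tag{1}$$
Hence $\|2^\tau\phi(U_\tau)-\phi(U)\|\le\mathcal E_\tau$, which implies the stated bounds. The same holds with any $t\le\tau$ in place of $\tau$.

*Time.* Lemma 1 needs only the inner products
$$\langle\phi_v,\phi_{v'}\rangle=w_vw_{v'}\prod_j\frac{|S_v^j\cap S_{v'}^j|}{D_j}+\sum_j\frac{|S_v^j\cap S_{v'}^j|}{D_j}.$$
Within a batch $B$, list for each element of each $X_j$ the members of $B$ whose $j$th set contains it. For each $v$, scanning the lists of its elements yields all its nonzero intersection sizes. The whole batch takes $O(|B|+P(B))$ time.

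The error bound on $g^j(U_t)$ gives
$$P(U_t)\le2\cdot4^{-t}\Big(P(U)+\mathcal E_t^2\sum_jD_j\Big)=O\big(4^{-t}(P(U)+kL)+2^{-t}L\big).$$
By Lemma 2, the batches of level $t$ therefore have total overlap at most
$$P(U_t)/k_t+2^{-t}L=O\big((3/4)^t(P(U)/k+L)\big).$$
Forming them takes $O(2^{-t}L\log(2k))$ time. Summing over $t$ completes the proof. □

PROOF (of Theorem 1). Each triangle is counted at its first deleted vertex, so $\triangle(G)=\sum_ve(S_v)$. When $v$ is deleted, the remaining graph has minimum degree $|S_v|$. It follows that
$$d_x\ge|S_v|\ \text{ for all }x\in S_v,\qquad\text{and}\qquad|S_v|\le\lambda_1.\tag{2}$$
Also $\sum_D|U_D|D\le2m$, and there are at most $\ell$ classes.

A class with $\tau=0$ is counted exactly. For any other class, Thin is applied with $q=2$, $w_v=1$, $S_v^1=S_v^2=S_v$ and $D_1=D_2=D$. Let $A_D$ be $A$ with the rows and columns of vertices of degree at most $D/2$ set to zero. By (2),
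$$e(S_v)=\tfrac12\langle f_v,A_D\rangle,\qquad\|A_D\|^2\le a_D:=\sum_{d_x>D/2}d_x.$$
Since $1\le2^{\tau/2}\le\eta\sqrt D$, we have
$$\mathcal E_\tau\le14\eta\big(\sqrt{p_D/D}+2\sqrt{|U_D|D}\big).$$
By Cauchy–Schwarz, the error of $T_D$ is at most
$$\tfrac12\sqrt{a_D}\,D\,\mathcal E_\tau\le\beta_D:=16\eta\sqrt{Da_D\,(p_D+|U_D|D^2)}.$$

We bound $\sum_D\beta_D$ in two ways. First,
$$\sum_DDa_D\le4\Sigma_2,\qquad\sum_Dp_D\le\Sigma_2,\qquad\sum_D|U_D|D^2\le4\Sigma_2.$$
Cauchy–Schwarz gives $\sum_D\beta_D\le72\eta\Sigma_2$.

Second, $p_D\le\|A\mathbf 1_{U_D}\|^2\le\lambda_1^2|U_D|$. Moreover $D\le2\lambda_1$ by (2), and $a_D\le2m$. Thus
$$\sum_D\beta_D\le16\sqrt{10}\,\eta\lambda_1\sqrt m\sum_D\sqrt{|U_D|D}\le72\eta\sqrt\ell\,\lambda_1m.$$
Let $\beta$ be the sum of the $\beta_D$, each rounded up to a power of two. The choice of $\eta$ gives the stated bound.

Step 2 takes linear time [16]. Since $k\le1+n$, thinning $U_D$ takes $O(|U_D|D(\log n+\eta^{-2}))$ time. Evaluating $T_D$ needs at most $2^{-\tau}|U_D|D^2\le2\eta^{-2}|U_D|D$ adjacency tests. All these tests can be answered together by radix sorting them with the edge list. The total time is $O(m\log n+m\eta^{-2})=O(\epsilon^{-2}m\log n)$. □

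PROOF (of Corollary 1). (a) Delete the components that consist of a single edge. Every remaining edge lies in a path of length two, so $m\le2W$ and $\Sigma_2=2W+2m\le6W$. Apply Theorem 1 with accuracy at most $\epsilon/18$.

(b) Run the algorithm with accuracies $1/2,1/4,\dots$ until $\beta\le\epsilon(\hat\triangle-\beta)$. This condition implies $\beta\le\epsilon\triangle(G)$. It holds once the accuracy is at most $\epsilon/(3\kappa(G))$, and the running times form a geometric series. □

Like TraceTriangle, the method can be run in parallel.

**PROPOSITION 1.** *Error $\epsilon\Sigma_2$ can be achieved deterministically on a PRAM with $\epsilon^{-2}m\log^{O(1)}n$ work and $\log^{O(1)}n$ depth.*

PROOF. In step 2, order the vertices by increasing degree. This preserves the first half of (2), which is the only half that the $\Sigma_2$ bound uses.

Replace Lemma 1 by a tournament. Start with singleton groups and merge the groups in pairs. At each merge, flip all signs in one group if the two signed sums have positive inner product. This gives the same inequality after $O(\log n)$ rounds. The inner products in a round are obtained by sorting and summing the incidences in Lemma 2, or the nonzero Gram entries in Lemma 3. All other steps consist of listing pairs, sorting and summing, and are nested in $O(\log^2n)$ sequential stages. □

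## 4. COUNTING AT EVERY VERTEX

Lemma 3 controls an average error. Since the algorithm can also tell where the error is large, it can be repeated on those vertices until none remain. Let $\bar d_x$ be the largest degree among $x$ and its neighbors.

**THEOREM 2.** *In $\epsilon^{-2}m\log^{O(1)}n$ time we can deterministically compute numbers $\hat t_x$ such that $|\hat t_x-t_x|\le\epsilon\,d_x\bar d_x$ for every vertex $x$.*

Thus, if $d_x\ge2$, the local clustering coefficient $t_x/\binom{d_x}2$ is obtained to within $4\epsilon\bar d_x/d_x$.

**LEMMA 4.** *Let $q=2$ and $w_v=1$. At the cost of a factor $O(\log n)$ in time, Thin can also output a vector $c$, indexed by $X_1$, such that $\|c\|\le2\sqrt\Pi\,\mathcal E_\tau$ and row $x$ of $2^\tau f(U')-f(U)$ has norm at most $c_x$.*

PROOF. For a batch $B$ of level $t$, let $r_{t,B,x}$ be the norm of row $x$ of $\sum_{v\in B}s_vf_v$. Then
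$$r_{t,B,x}^2=\sum_{\substack{v,v'\in B\\x\in S_v^1\cap S_{v'}^1}}s_vs_{v'}\,|S_v^2\cap S_{v'}^2|.$$
A second scan of the lists computes all these numbers in $O(|B|+P(B))$ time. Round each nonzero $r_{t,B,x}$ up to a power of two, multiply by $2^t$, and sum over $t$ and $B$ to get $c_x$. Both claims follow from the triangle inequality, the first one together with (1). □

PROOF (of Theorem 2). Put $\eta=\epsilon/(320\ell^2)$. Divide the vertices into at most $\ell^2$ classes, according to the powers of two $d,D$ with $d/2<d_x\le d$ and $D/2<\bar d_x\le D$. Let $R$ be the set of unfinished vertices in one class. We show how to finish three quarters of $R$ in $\epsilon^{-2}m\log^{O(1)}n$ time. The theorem then follows after $O(\log n)$ rounds per class.

For each $v$ with a neighbor in $R$, put
$$S_v^1=N(v)\cap R,\qquad S_v^2=\{y\in N(v):d_y\le D\}.$$
For $x\in R$, the inner product of row $x$ of $\sum_vf_v$ with $\mathbf 1_{N(x)}$ equals $2t_x$.

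Divide these $v$ into at most $\ell^2$ groups $U$, according to the powers of two with $D_1/2<|S_v^1|\le D_1$ and $D_2/2<d_v\le D_2$. Each group is a box system with
$$D_1\le D_2\le D,\qquad|U|D_1\le2|R|d,\qquad L\le8m,\qquad P(U)\le DL.$$
The last bound holds because every element of the sets has degree at most $D$.

If $\eta^2D<2$, keep the entire group, with $\tau=0$ and $c=0$. Otherwise apply Lemma 4 with $k=\eta^2D$ and $\tau=\lfloor\log_2k\rfloor$. Then
$$\|c\|\le2\sqrt{D_1D_2}\cdot16\sqrt{3|U|}\,\eta\sqrt D\le80\eta D\sqrt{|R|d}.$$
Define $\hat t_x$ by replacing each $f(U)$ with $2^\tau f(U')$. To evaluate it, mark $S_v^2$ for each $v\in U'$ and scan $N(x)$ for each $x\in S_v^1$. Since $2^\tau\ge\eta^2d/2$, a group takes time $O(|U'|(D_2+D_1d))=O(m\eta^{-2})$.

Now let $c$ be the sum of the vectors from all groups. By Markov's inequality, at least three quarters of the $x\in R$ satisfy $c_x\le160\ell^2\eta D\sqrt d$. The algorithm can recognize these vertices, and each of them has
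$$|\hat t_x-t_x|\le\tfrac12c_x\sqrt d\le80\ell^2\eta Dd\le\epsilon\,d_x\bar d_x.\qquad\square$$

## 5. COUNTING OTHER PATTERNS

Let $\hom(H,G)$ be the number of homomorphisms from $H$ to $G$. If $H$ is connected and has $h$ vertices, then $\hom(H,G)\le\Sigma_{h-1}$, with equality for stars [19]. So $\Sigma_{h-1}$ is a natural scale for the error. Constants in this section depend on $h$.

**THEOREM 3.** *For every fixed connected graph $H$ with $h\ge3$ vertices, $\hom(H,G)$ can be computed to within $\pm\epsilon\Sigma_{h-1}$ deterministically in $O(\epsilon^{-3h^2}m\log n)$ time.*

**COROLLARY 2.** *Fix $h\ge3$, and suppose that $G$ has a connected $h$-vertex induced subgraph. The distribution of the isomorphism type of a uniformly random such subgraph can be computed to total variation distance $\epsilon$ deterministically in $O(\epsilon^{-3h^2}m\log n)$ time.*

The plan is to give each vertex of the pattern its own copy of $V$, and to thin these copies one at a time until the pattern can be enumerated. Cut vertices and unequal degrees need separate treatment.

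**DEFINITION 3.** *Let $F$ be a connected graph with $b$ vertices and a root $o$. An $F$-*layered graph *$\Gamma$ has a layer $V_i$ for each vertex $i$ of $F$, edges only between layers adjacent in $F$, and vertex weights in $[0,1]$.*

*A* copy *of $F$ chooses one vertex from each layer so that every edge of $F$ is present. Its weight is the product of the vertex weights. For $x\in V_o$, let $R_\Gamma(x)$ be the total weight of the copies through $x$.*

*We call $\Gamma$* bounded *with parameters $\nu>0$ and $D_i\ge1$ if, for all $i$, we have $|V_i|\le\nu D_i$ and every vertex has at most $D_i$ neighbors in $V_i$. We then put $Z=\nu\prod_iD_i$.*

Growing a copy along a spanning tree shows that each vertex of $V_j$ lies in at most $\prod_{i\ne j}D_i$ copies. Hence there are at most $Z$ copies in total.

**LEMMA 5.** *Let $\Gamma$ be bounded, and let $i\ne o$ be such that $F-i$ is connected. Suppose that $0<\eta\le1$ and $\eta^2D_i\ge2$, and put $\tau=\lfloor\log_2(\eta^2D_i)\rfloor$. We can find an induced subgraph $\Gamma'$ such that*
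$$\|2^\tau R_{\Gamma'}-R_\Gamma\|_1=O(\eta Z),$$
*and such that $\Gamma'$ is bounded with the same parameters, except that $D_i$ is replaced by $2D_i/2^\tau\le4\eta^{-2}$. The computation, excluding the time to read $\Gamma$, takes $O\big(\nu D_i(\sum_jD_j)(\log D_i+\eta^{-2})\big)$ time.*

PROOF. Form a box system on $U=V_i$. For each neighbor $j$ of $i$ in $F$, let $S_v^j$ be the neighborhood of $v$ in $V_j$. Then $\Pi=\prod_{j\sim i}D_j$ and $P(U)\le D_iL$. Apply Lemma 3 with $k=\eta^2D_i$. This takes the stated time, and
$$\mathcal E_\tau\le16\eta\sqrt{b\nu}\,D_i.$$
To obtain $\Gamma'$, replace $V_i$ by $U'$ and delete every vertex with more than $2D_i/2^\tau$ neighbors in $U'$. The new parameters are then valid. We set $R_{\Gamma'}=0$ at deleted roots.

For $j\sim i$, a deleted vertex of $V_j$ gives a coordinate of $2^\tau g^j(U')-g^j(U)$ that exceeds $D_i$. So at most
$$D_j\mathcal E_\tau^2/D_i^2=O(\eta^2\nu D_j)$$
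vertices of $V_j$ are deleted. Let $\Gamma''$ be $\Gamma$ with these vertices deleted but with $V_i$ left intact. Then $\|R_\Gamma-R_{\Gamma''}\|_1=O(\eta^2Z)$.

It remains to compare $\Gamma'$ with $\Gamma''$. Take any $\sigma:V_o\to[-1,1]$. For a tuple $y\in\prod_{j\sim i}V_j$, consider the copies of $F-i$ in $\Gamma''$ that agree with $y$. Let $T(y)$ be the sum over these copies of the weight times the value of $\sigma$ at the root. Then
$$\langle\sigma,\,2^\tau R_{\Gamma'}-R_{\Gamma''}\rangle=\langle2^\tau f(U')-f(U),\,T\rangle.$$
Because $F-i$ is connected,
$$\|T\|_1\le\nu\prod_{j\ne i}D_j=\frac Z{D_i},\qquad\|T\|_\infty\le\prod_{j\ne i,\ j\not\sim i}D_j=\frac Z{\nu D_i\Pi}.$$
Hence $\|T\|\le Z/(D_i\sqrt{\nu\Pi})$, and the inner product is at most
$$\sqrt\Pi\,\mathcal E_\tau\|T\|\le16\sqrt b\,\eta Z.$$
Maximizing over $\sigma$ proves the lemma. □

**LEMMA 6.** *Let $G'$ have $n'\le n$ vertices and maximum degree at most $D$, where $D\le2n$ is a power of two. Let $H'$ be connected with $h'$ vertices, and let $w_i:V(G')\to[0,1]$ for $i\in V(H')$. For $0<\eta\le1$, the sum*
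$$\sum_{\psi}\prod_iw_i(\psi(i))$$
*over the homomorphisms $\psi:H'\to G'$ can be computed to within $O(\eta n'D^{h'-1})$ in $O(\eta^{-2h'}n'D\log n)$ time.*

PROOF. We use induction on $h'$. For $h'=1$ the sum is computed directly. Otherwise let $F$ be an end block of $H'$, with $b$ vertices, and let $o$ be its cut vertex. If $H'$ is a single block, take $F=H'$ and any root. The graph $F$ is an edge or is 2-connected, so $F-i$ is connected for every $i$.

Form the $F$-layered graph $\Gamma$ whose layers are copies of $V(G')$, joined as in $G'$. Use weights $w_i$ for $i\ne o$ and weight 1 on the root layer. It is bounded with $\nu=n'/D$ and all $D_i=D$.

If $\eta^2D\ge2$, apply Lemma 5 to each non-root layer in turn. Each application doubles the product of $Z$ and the accumulated scale factor, so the total error is $O(\eta n'D^{b-1})$.

Now every vertex has at most $4\eta^{-2}$ neighbors in each non-root layer. We can therefore enumerate and check all remaining copies in $O(n'\eta^{-2b})$ time. After rescaling, and truncating to $[0,D^{b-1}]$, this gives $\hat R$ with
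$$\|\hat R-R_\Gamma\|_1=O(\eta n'D^{b-1}).$$

Delete $F-o$ from $H'$ and multiply $w_o$ by $\hat R/D^{b-1}$. The smaller pattern has at most $D^{h'-b}$ homomorphisms with a given image of $o$. So $D^{b-1}$ times its weighted count is within $O(\eta n'D^{h'-1})$ of the original sum. Apply the induction hypothesis. The weights keep $O(\log n)$ bits, since there are only constantly many steps. □

PROOF (of Theorem 3). Let $H^\circ$ be $H$ with its degree-one vertices removed. It is nonempty and connected. Let $l_i$ be the number of removed neighbors of $i$. The *level* of a homomorphism of $H$ is the least power of two $D$ that bounds the degrees of all images of vertices of $H^\circ$. Fix $\theta<1/2$.

We first discard the homomorphisms of level $D$ in which some $j\in H^\circ$ is mapped to a vertex of degree at most $\theta D$. In such a homomorphism, some other $i\in H^\circ$ is mapped to one of the $n_D$ vertices with degree in $(D/2,D]$. Choose a spanning tree of $H$ that contains two edges at $j$, and root it at $i$. Then $j$ has a child, and every vertex with a child lies in $H^\circ$. So for given $i$ and $j$ there are at most $n_D\theta D^{h-1}$ such homomorphisms. Summed over $i$, $j$ and $D$, the discarded count is $O(\theta\Sigma_{h-1})$.

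Let $G_D$ be the subgraph induced on the vertices with $\theta D<d_v\le D$. Give $i\in H^\circ$ the weight $w_i(v)=(d_v/D)^{l_i}$, where degrees are taken in $G$. The number of remaining homomorphisms of level $D$ is $D^{\sum_il_i}$ times a difference of two weighted counts of $H^\circ$ in $G_D$. The first uses the weights $w_i$. The second uses the same weights, set to zero on vertices of degree above $D/2$.

By Lemma 6, we obtain this number to within $O(\eta|V(G_D)|D^{h-1})$. A vertex $v$ belongs to $G_D$ only if $D<d_v/\theta$, so
$$\sum_D|V(G_D)|D^{h-1}\le2\theta^{1-h}\Sigma_{h-1},\qquad\sum_D|V(G_D)|D\le4m/\theta.$$
Take $\theta$ and $\eta$ to be sufficiently small constant multiples of $\epsilon$ and $\epsilon^h$, respectively. The total error is then at most $\epsilon\Sigma_{h-1}$, and the time is $O(\epsilon^{-1-2h^2}m\log n)$. □

PROOF (of Corollary 2). Delete the components with fewer than $h$ vertices, and let $M$ be the number of connected $h$-vertex sets. Each vertex $v$ lies in at least
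$$\max\Big\{1,\binom{d_v}{h-1}\Big\}\ge(d_v/h)^{h-1}$$
of these sets. Hence $\Sigma_{h-1}\le h^hM$.

By Möbius inversion [14, Section 5.2], the number of induced copies of a connected $h$-vertex graph is a fixed linear combination of homomorphism counts of connected graphs with at most $h$ vertices. Counts of graphs with at most two vertices are trivial, and $\Sigma_j\le\Sigma_{h-1}$ for $j\le h-1$. So Theorem 3 gives every induced count to within any prescribed constant multiple of $\epsilon M$. Replace negative estimates by zero and normalize. □

## 6. LIMITS OF DERANDOMIZATION

When $\rho(G)$ is bounded, TraceTriangle reaches constant relative error with constant probability using $O(1)$ matrix-vector products and $O(n)$ words of memory. No deterministic algorithm can do the same. The simulation of products by communication in the proof follows [20].

**THEOREM 4.** *There is a constant $C$ such that the following holds for infinitely many $n$. Consider a deterministic algorithm that computes $\triangle(G)$ to relative error $1/10$ on all $n$-vertex graphs with $\rho(G)\le C$.*

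*(a) If it makes $r$ passes over the edges, given in an arbitrary order, with $s$ bits of memory, then $rs=\Omega(n^{6/5})$.*

*(b) If it accesses $G$ only by multiplying $A$ with adaptively chosen vectors of $O(\log n)$-bit integers, then it needs $\Omega(n^{1/5}/\log n)$ products.*

PROOF. For every prime power $q$ there is a $(q+1)$-regular bipartite graph of girth 12 with $n=(q^6-1)/(q-1)$ vertices on each side [4]. Take $q$ to be an odd power of two, so that $b=(q+1)/3$ is an integer. Call the two sides points and lines, and join two points when they lie on a common line.

The resulting graph has degree $d=q(q+1)$. By the girth condition, two points share at most one line, and every triangle and every 4-cycle lies within a line. Every subgraph therefore satisfies
$$\operatorname{trace}(A^2)\le nd,\qquad\operatorname{trace}(A^4)\le2nd^2+n(q+1)^4.$$
By Cauchy–Schwarz, it has $\sum_i|\lambda_i|^3=O(nq^3)$.

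Split each line $l$ into three parts $X_l,Y_l,Z_l$ of size $b$. There are $M=nb=\Theta(n^{6/5})$ pairs $(l,y)$ with $y\in Y_l$. Alice and Bob hold vectors $u,u'\in\{0,1\}^M$, indexed by these pairs.

- Alice joins $y$ to all of $X_l$ when $u_{l,y}=1$.
- Bob joins $y$ to all of $Z_l$ when $u'_{l,y}=1$.
- Bob also joins all of $X_l$ to all of $Z_l$, for every $l$.

Their graph has exactly $b^2\langle u,u'\rangle$ triangles.

By Chernoff's bound and a union bound, there is a family of $2^{\Omega(M)}$ vectors with $\langle u,u\rangle\ge0.45M$ for each member and $0.2M\le\langle u,u'\rangle\le0.3M$ for distinct members. Every pair from this family gives a graph with $\Omega(nq^3)$ triangles, and hence with $\rho(G)=O(1)$.

The algorithm's output distinguishes equal pairs from unequal pairs. In any deterministic protocol for this task, the inputs $(u,u)$ must have distinct transcripts, since otherwise some unequal pair would share a transcript with an equal pair. So $\Omega(M)$ bits are exchanged. A pass can be simulated with $2s$ bits. A product can be simulated with $O(n\log n)$ bits, by having each player announce the product with their own edges. Both claims follow. □

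Theorem 4 does not apply to algorithms that, like ours, have random access to the whole graph. We do not know whether such algorithms can achieve the $\rho(G)$ guarantee in deterministic near-linear time.

## 7. CONCLUSIONS

Randomness is not needed to estimate the transitivity ratio, or the distribution of connected subgraphs of a fixed size, to fixed additive accuracy in near-linear time. The contributions are:

- A deterministic sampling lemma whose cost is governed by the overlap of the sampled sets.
- Near-linear-time algorithms with additive error guarantees for global triangle counts, local triangle counts and all fixed connected patterns.
- A proof that the eigenvalue guarantee of TraceTriangle needs randomness in the streaming and bounded-precision matrix-vector models.

The results are theoretical: the constants are not optimized, and we report no experiments. Besides the question at the end of Section 6, we leave open whether the average local clustering coefficient can be estimated deterministically in near-linear time on all graphs. Theorem 2 does this when adjacent vertices have degrees within a polylogarithmic factor of each other.
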